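\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Frame-Quantized Inference near the Entropy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a data-free quantization algorithm whose output is used for inference without being decompressed. Weights are stored in an alphabet of fixed size $K$, and activations are encoded in an alphabet of fixed size $M$. Each stored symbol enters one multiplication, and the resulting inner products are coefficients of the output in a fixed frame. For sufficiently wide layers, relative error $\varepsilon$ is reached with $(1+O(1/M)+o(1))\log_K(1/\varepsilon)$ symbols and multiplications per weight. Storage alone requires $(1-o(1))\log_K(1/\varepsilon)$ symbols. For $8$-bit operands our leading constant is below $1.14$, against $2$ for Chinese remainder methods. With one-bit weights and one-bit activations, the error decays exponentially in the number of binary operations per weight.
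\end{abstract}

\noindent\textbf{Keywords:} Neural Network Quantization, Low-Precision Inference, Finite Frames, Induced Matchings

\section{Introduction}
A \textit{coarse quantizer} describes real data by symbols from a small fixed alphabet, and gains accuracy by using more symbols. First-order $\Sigma\Delta$ quantization of harmonic frames has error inversely proportional to the redundancy \cite{bpy}. More elaborate schemes have exponentially small error, both for bandlimited functions \cite{gunturk} and for suitable frames \cite{cg}. These results measure the cost of storing a signal.

A neural network is also quantized to make its arithmetic cheap, which calls for small alphabets on \textit{both} sides of each multiplication \cite{xnor}. Czaja and Na \cite{cn} brought frames to this subject. They store a weight matrix through redundant, coarsely quantized coefficients and prove error bounds valid for every input. Their activations remain real numbers, and their last open question asks whether frame quantization can reduce the cost of inference. We study the quantitative form of that question. How many small multiplications does a layer need for a given accuracy, and how much storage has to be given up in return?

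Suppose that we want $p$ bits of accuracy and have a multiplier for $b$-bit integers. About $p/b$ symbols per weight are necessary and sufficient for storage, and sharp rate--distortion results are known \cite{op}. Methods for computing with such symbols fall into three classes. The first decompresses the weights, or uses them as addresses into tables \cite{biq}, and then works at full precision. The second splits both operands into digits and needs on the order of $(p/b)^2$ products or lookups per weight; see \cite{ozaki,ko}. The third uses the Chinese remainder theorem. The Ozaki scheme II \cite{ozaki} needs about $2p/b$ products per weight, as long as enough coprime $b$-bit moduli exist, and recent work optimizes within this family \cite{mch}. The factor $2$ is natural, since the product of two $p$-bit numbers has $2p$ bits.

We show that a whole layer does not have to pay this factor. The low-order bits of an activation can be added to the operands of \textit{other} weights, and their contribution can be recovered from parity checks. Our contributions are as follows.
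\begin{enumerate}
\item In Section \ref{sec:alg} we prove the main result, Theorem \ref{main}. An $m\times d$ integer matrix with $q$ digits per entry can be applied exactly to $p$-bit vectors using
\[
\Big(\big(1+O(1/M)\big)q+O(M^{-1}\log M)\Big)md
\]
stored digits, each multiplied once by a symbol from an alphabet of size $M$. This count does not depend on $p$, and $qmd$ is a lower bound. The reconstruction is linear. All other work is of lower order, even when $p$ is a small power of the width.
\item In Section \ref{sec:err} we deduce worst-case error estimates for feed-forward and residual networks. In each layer, storage and the number of multiplications are simultaneously optimal up to a factor $1+O(1/M)+o(1)$.
\item In Section \ref{sec:num} we evaluate the constants. For example, exact products with $64$-bit entries need fewer than $12$ eight-bit multiplications per weight, where the Chinese remainder method needs at least $17$.
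\end{enumerate}

The closest earlier results concern rectangular matrix multiplication. Brockett and Dobkin \cite{bd} apply an $n\times n$ matrix to a fixed number of vectors with $n^2+o(n^2)$ multiplications, and Coppersmith \cite{cop} applies it to $n^{0.17}$ vectors with $O(n^2\log^2n)$. These bounds count products of arbitrary ring elements. Our problem is to keep both operands in fixed alphabets as the precision grows. We use three existing ideas: sharing a product among several outputs and cancelling cross terms \cite{pan}; codes with disjoint recovery sets \cite{ikos,fvy}; and the induced matchings of \cite{ams}, which cancel interference in a similar way in coded caching \cite{std}.

Our results are asymptotic. The required widths are polynomial in $p$ but extremely large, and we claim no practical speedup. For fixed $M$ we do not know whether the factor $1+O(1/M)$ can be removed.

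\section{Preliminaries}
We write $[X]=\{0,\dots,X-1\}$ and $\log=\log_2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on parameters. A \textit{gate} is a Boolean gate with at most two inputs. A \textit{frame} for $\mathbb R^m$ is a finite spanning family.

\begin{definition}\label{def:scheme}
Let $K,M\ge2$. A \emph{$(K,M)$-scheme} of \emph{length} $N=R\Lambda$ consists of a frame $\{f_1,\dots,f_R\}$ for $\mathbb R^m$ and maps $W\mapsto a_i(W)\in[K]^\Lambda$ and $x\mapsto c_i(x)\in[M]^\Lambda$. Its output on an $m\times d$ matrix $W$ and a vector $x$ is
\[
\sum_{i=1}^R\langle a_i(W),c_i(x)\rangle f_i .
\]
\end{definition}

The frame depends on neither $W$ nor $x$, and the vectors $a_i(W)$ are computed once and stored. Thus $N$ counts both the stored symbols and the multiply--add operations in the inner products. The cost of encoding $x$ and of the final frame synthesis is estimated separately.

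Centering the two alphabets changes the output by one vector depending only on $W$ and one depending only on $x$. Up to these offsets, we may therefore use the midrise alphabets of \cite{cn}. For $K=M=2$, the inner products then become the XNOR--popcount operations of binary networks.

The following standard bounds hold regardless of how inference is performed.

\begin{lemma}\label{entropy}
Suppose that an $m\times d$ matrix $W$ is stored in $N$ symbols from $[K]$, and that $y$ is a function of these symbols and of $x$.
\begin{enumerate}
\item[(a)] If $y=Wx$ for all $W\in[K^q]^{m\times d}$ and $x\in[2]^d$, then $N\ge qmd$.
\item[(b)] If $\|y-Wx\|\le\varepsilon\|x\|$ for all $\|W\|\le1$ and $x\in\mathbb R^d$, then $N\ge md\log_K(1/(2\varepsilon))$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the symbols determine $W$. In (b), matrices with the same symbols are within distance $2\varepsilon$. Hence $K^N$ balls of radius $2\varepsilon$ cover the unit ball of an $md$-dimensional normed space, and we compare volumes.
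\end{proof}

\section{Induced Matchings}
We call a position $(\rho,j)$ in a matrix a \textit{cell}. We need to divide almost all cells into groups, in such a way that the row of one member and the column of another always meet in a small exceptional set. The following construction is due to Alon, Moitra and Sudakov. We include the proof with the parameters that we use.

\begin{theorem}[\cite{ams}]\label{matching}
Let $g=2^s$ with $s\ge1$, and let $n=g^{24}$. There are a set $J\subset[n]^2$ with $|J|\le n^2/g$ and a partition of $[n]^2\setminus J$ into groups of $g$ cells such that
\begin{equation}\label{induced}
(\rho,j')\in J\quad\text{whenever $(\rho,j)$ and $(\rho',j')$ are distinct cells of one group.}
\end{equation}
In particular, the cells of a group have distinct rows and distinct columns.
\end{theorem}
\begin{proof}
Put $u=6s$ and identify $[n]$ with the set of words $[16]^u$. Let $J$ consist of the pairs of words that agree in at least $u/4$ positions. If $A$ is the number of agreements of a random pair, then $\mathbb E\,5^A=(5/4)^u$. Markov's inequality gives
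\[
|J|/n^2\le\big((5/4)^6\,5^{-3/2}\big)^s<2^{-s}.
\]

By Hoeffding's inequality, a random linear map $\mathbb F_2^s\to\mathbb F_2^u$ sends a given nonzero vector to a word of weight less than $u/4$ with probability at most $e^{-u/8}<2^{-s}$. Hence there is a binary linear code of dimension $s$ whose nonzero words have weight at least $u/4$.

Let a codeword $v$ act on $(\rho,j)$ by exchanging the letters of $\rho$ and $j$ on the support of $v$. This is a group action, and it preserves $J$. If $v\ne0$ sends $(\rho,j)$ to $(\rho',j')$, then $j'$ agrees with $\rho$ on the support of $v$, so $(\rho,j')\in J$. When $(\rho,j)\notin J$, this forces $j'\ne j$. Thus the orbits outside $J$ have $g$ elements and satisfy \eqref{induced}.
\end{proof}

\section{Frame Quantization for Weights and Activations}\label{sec:alg}
We first shrink the activation alphabet by identities that are linear in $W$. The weights are split into digits only at the end.

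\begin{definition}
A \emph{reduction from $X$ to $Y$} of \emph{size} $n$ is an identity
\begin{equation}\label{reduction}
Wx=\sum_{i=1}^T\alpha_i(W)\,\gamma_i(x)\,f_i\qquad(W\in\mathbb R^{n\times n},\ x\in[X]^n),
\end{equation}
where $\gamma_i:[X]^n\to[Y]$, $f_i\in\mathbb Z^n$, and $\alpha_i$ is a nonzero linear form with nonnegative integer coefficients. Let $|\alpha_i|$ be the sum of these coefficients. The \emph{rate} and the \emph{excess} of the reduction are
\[
\tau=\frac T{n^2},\qquad \kappa=\frac1{n^2}\sum_{i=1}^T\lceil\log|\alpha_i|\rceil .
\]
\end{definition}

The rate counts products per weight. It is at least $1$ when $X\ge2$, since the $\alpha_i$ determine $W$. The excess counts the additional bits needed to hold sums of weights.

The next lemma is the key step. It removes $t$ low-order bits from every activation, at a cost in rate of order $t/k$. The range of the activation operands is divided by $2^t$ and then increased by only $tk$.

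\begin{lemma}\label{key}
Let $t\ge1$, let $k>t$ be a power of two, and let $X$ be a positive multiple of $2^t$. There is a reduction from $X$ to $2^{-t}X+tk$ of size $n=k^{48}$ with
\begin{align}
\tau&\le1+\frac tk+\frac{2(t+1)}{k^2}\le1+\frac{3t}k,\label{tau}\\
\kappa&\le\frac tk\log k+\frac{2(t+1)(t+1+49\log k)}{k^2}\le\frac tk(\log k+102).\label{kappa}
\end{align}
The entries of its vectors $f_i$ have absolute value at most $2^t$.
\end{lemma}
\begin{proof}
Write each activation as
\[
x_j=2^tz_j^0+\sum_{\delta=1}^t2^{\delta-1}z_j^\delta,\qquad z_j^0\in[2^{-t}X],\quad z_j^1,\dots,z_j^t\in\{0,1\}.
\]
We call $z_j^0,\dots,z_j^t$ the digits of column $j$. For a cell $e=(\rho,j)$, put $w_e=W_{\rho j}$ and $z_e^\delta=z_j^\delta$.

Apply Theorem \ref{matching} with $g=k^2$. Identify each group with the affine plane $\mathbb F_k^2$, and choose $t$ distinct directions in that plane, labelled $1,\dots,t$. For $e\notin J$, let $\ell_\delta(e)$ be the line through $e$ in direction $\delta$. Define
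\[
c_e=z_e^0+\sum_{\delta=1}^t\ \sum_{e'\in\ell_\delta(e)\setminus\{e\}}z_{e'}^\delta .
\]
For a line $\ell$ in direction $\delta$, define
\[
w_\ell=\sum_{e\in\ell}w_e,\qquad c_\ell=\sum_{e\in\ell}z_e^\delta .
\]
We form the products $w_ec_e$ and $w_\ell c_\ell$.

Fix a row $\rho$. We regard the weights and digits as formal variables. Write $P\equiv P'$ if every monomial of the bilinear form $P-P'$ contains a digit of some column $j'$ with $(\rho,j')\in J$. Let $e=(\rho,j)\notin J$. By \eqref{induced}, the digits of all other cells in the group of $e$ can be ignored under $\equiv$. Therefore
\begin{equation}\label{high}
w_ec_e\equiv w_ez_e^0 .
\end{equation}
Now let $\ell=\ell_\delta(e)$ and $e'\in\ell\setminus\{e\}$. The only line through both $e$ and $e'$ is $\ell$. Hence $c_{e'}$ contains $z_e^\delta$ exactly once, and contains no other digit of column $j$. The same is true of $c_\ell$. It follows that
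\begin{equation}\label{low}
w_\ell c_\ell-\sum_{e'\in\ell\setminus\{e\}}w_{e'}c_{e'}
\equiv\Big(w_\ell-\sum_{e'\in\ell\setminus\{e\}}w_{e'}\Big)z_e^\delta=w_ez_e^\delta .
\end{equation}
Combining \eqref{high} and \eqref{low}, we obtain
\[
y_e:=2^tw_ec_e+\sum_{\delta=1}^t2^{\delta-1}\Big(w_{\ell_\delta(e)}c_{\ell_\delta(e)}-\sum_{e'\in\ell_\delta(e)\setminus\{e\}}w_{e'}c_{e'}\Big)\equiv w_ex_j .
\]
Also $W_{\rho j}x_j\equiv0$ when $(\rho,j)\in J$. Summing along the row and collecting the ignored monomials gives the exact identity
\begin{equation}\label{row}
(Wx)_\rho=\sum_{j:\,(\rho,j)\notin J}y_{(\rho,j)}+\sum_{j:\,(\rho,j)\in J}\ \sum_{\delta=0}^t\lambda_{\rho j\delta}(W)\,z_j^\delta ,
\end{equation}
where the $\lambda_{\rho j\delta}$ are linear forms with integer coefficients.

We bound these forms. A given digit occurs at most once in each $c_e$ or $c_\ell$. So the linear form multiplying it in $y_e$ has absolute coefficient sum at most
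\[
2^t+(2^t-1)(2k-1)\le2^{t+1}k .
\]
For $(\rho,j)\in J$, at most $n-1$ expressions $y_e$ contribute to $\lambda_{\rho j\delta}$, and $W_{\rho j}x_j$ contributes one coefficient of size at most $2^t$. The absolute coefficient sum of $\lambda_{\rho j\delta}$ is therefore at most $2^{t+1}kn=2^{t+1}k^{49}$. Split each such form into its positive and negative parts, and discard zero forms.

Taken over all rows, \eqref{row} is now an identity of the form \eqref{reduction} with three kinds of products:
\begin{itemize}
\item at most $n^2$ products $w_ec_e$, with $|\alpha_i|=1$;
\item at most $tn^2/k$ products $w_\ell c_\ell$, with $|\alpha_i|=k$;
\item at most $2(t+1)|J|\le2(t+1)n^2/k^2$ corrections, with $|\alpha_i|\le2^{t+1}k^{49}$.
\end{itemize}
This gives the first inequalities in \eqref{tau} and \eqref{kappa}. The second ones follow from $t+1\le\min(k,2t)$ and $\log k\le k/2$.

Every activation operand is a digit, a number $c_\ell\le k$, or a number $c_e\le2^{-t}X-1+t(k-1)$. All of these lie in $[2^{-t}X+tk]$. Finally, a row meets each group at most once, so each product occurs in \eqref{row} with a coefficient of absolute value at most $2^t$.
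\end{proof}

\begin{lemma}\label{compose}
A reduction from $X$ to $Y$ with parameters $n,\tau,\kappa$ and a reduction from $Y$ to $Z$ with parameters $n',\tau',\kappa'$ give a reduction from $X$ to $Z$ of size $nn'$, rate $\tau\tau'$ and excess at most $\tau\kappa'+\tau'\kappa$.
\end{lemma}
\begin{proof}
Index the rows and columns of $W$ by $[n]\times[n']$. For each term $i$ of the first reduction, define $W^{(i)}\in\mathbb R^{n'\times n'}$ and $x^{(i)}\in[Y]^{n'}$ by
\[
W^{(i)}_{\rho'j'}=\alpha_i\big(W_{(\cdot,\rho'),(\cdot,j')}\big),\qquad x^{(i)}_{j'}=\gamma_i\big(x_{(\cdot,j')}\big).
\]
Apply the first reduction for each $(\rho',j')$, sum over $j'$, and then apply the second reduction. This gives
\[
Wx=\sum_if_i\otimes W^{(i)}x^{(i)}=\sum_{i,i'}\alpha'_{i'}(W^{(i)})\,\gamma'_{i'}(x^{(i)})\,f_i\otimes f'_{i'} .
\]
The new linear forms have coefficient sums $|\alpha_i|\,|\alpha'_{i'}|$, which proves the claim.
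\end{proof}

In particular, a chain of reductions with rates $\tau_l$ and excesses $\kappa_l$ satisfies
\begin{equation}\label{chain}
\tau=\prod_l\tau_l,\qquad\kappa\le\tau\sum_l\kappa_l .
\end{equation}
A large target alphabet leaves room for a large $k$ in Lemma \ref{key}. Thus the steps between large alphabets are almost free, and the product in \eqref{chain} stays bounded as $p\to\infty$.

\begin{lemma}\label{full}
For all $M,p\ge2$ there is a reduction from $2^p$ to $M$ with
\[
n\le C_Mp^{600},\qquad\tau\le1+\frac CM,\qquad\kappa\le\frac{C\log M}M .
\]
\end{lemma}
\begin{proof}
Suppose that $4t^2\le2^j$, and let $k$ be the largest power of two with $tk\le2^{j-1}$. Then $k>2^{j-2}/t\ge t$. Lemma \ref{key} gives a reduction from $2^{j+t-1}$ to $2^j$ with
\begin{equation}\label{step}
n\le2^{48j},\qquad\tau\le1+12t^22^{-j},\qquad\kappa\le4(j+102)t^22^{-j}.
\end{equation}

Assume first that $b=\lfloor\log M\rfloor\ge5$. Let $L$ be the least integer with $2^{2^L}\ge p^3$, and put
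\[
j_l=b+2^l-1\quad(0\le l\le L),\qquad t_l=2^l+1\quad(0\le l<L),\qquad t_L=p .
\]
We have $4t_l^2\le2^{j_l}$ for every $l$. For $l<L$ this follows from $(y+1)^2\le2^{y+2}$ with $y=2^l$, and for $l=L$ it follows from the choice of $L$. Step $L$ reduces $2^p$ to $2^{j_L}$, and step $l<L$ reduces $2^{j_{l+1}}$ to $2^{j_l}$. Composing them in the order $L,L-1,\dots,0$ reduces $2^p$ to $2^b\le M$.

To estimate the cost, note that
\begin{equation}\label{summable}
t_l^22^{-j_l}=2^{1-b}(2^l+1)^22^{-2^l}\quad(l<L),\qquad t_L^22^{-j_L}\le2^{1-b}2^{-2^L/3}.
\end{equation}
Hence $\sum_lt_l^22^{-j_l}\le C2^{-b}$ and $\sum_lj_lt_l^22^{-j_l}\le Cb2^{-b}$. The bounds on $\tau$ and $\kappa$ follow from \eqref{chain} and \eqref{step}. By minimality of $L$ we have $2^{L+1}<12\log p$, so the total size is at most
\[
2^{48((L+1)b+2^{L+1})}\le(12\log p)^{48b}p^{576}\le C_Mp^{600}.
\]

If $M<32$, first reduce to $32$ and then expand each activation symbol into five bits. The last step is a reduction of size $1$, rate $5$ and excess $0$, so it only changes $C$.
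\end{proof}

Algorithm \ref{alg} applies this reduction to the blocks of a large matrix. Each block of $x$ is encoded once for all block rows. Likewise, the products are accumulated over all block columns before the frame is applied.

\begin{algorithm}[ht]
\caption{Frame-quantized inference}\label{alg}
\begin{algorithmic}
\Require $W\in[K^q]^{m\times d}$, $x\in[2^p]^d$, and the reduction of Lemma \ref{full}, with $n$ dividing $m$ and $d$.
\State \textit{Once per layer:}
\State 1. Cut $W$ into $n\times n$ blocks $W_{uv}$, and put $q_i=q+\lceil\log|\alpha_i|\rceil$.
\State 2. Expand $\alpha_i(W_{uv})=\sum_{h<q_i}a_{uih}(v)K^h$ in base $K$. Store the vectors $a_{uih}\in[K]^{d/n}$.
\State \textit{For each input:}
\State 3. Cut $x$ into blocks $x_v$ of length $n$, and form $c_i=(\gamma_i(x_v))_v\in[M]^{d/n}$.
\State 4. Compute the integers $s_{uih}=\langle a_{uih},c_i\rangle$.
\State 5. Compute $y_u=\sum_i\sum_{h<q_i}s_{uih}K^hf_i$.
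\Ensure The vector $y$ with blocks $y_u$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $K,M,p\ge2$ and $q\ge1$. There is $n\le C_Mp^{600}$ such that, for all multiples $m,d$ of $n$, Algorithm \ref{alg} is a $(K,M)$-scheme with output exactly $Wx$ for every $W\in[K^q]^{m\times d}$ and $x\in[2^p]^d$. Its length satisfies
\begin{equation}\label{length}
N\le\Big(\Big(1+\frac CM\Big)q+\frac{C\log M}M\Big)md .
\end{equation}
Encoding $x$ and synthesizing the output take at most $C_{K,M}(m+d)(pq\log(2d))^C$ gates. Every exact scheme has $N\ge qmd$.
\end{theorem}
\begin{proof}
The number $\alpha_i(W_{uv})$ is an integer in $[0,|\alpha_i|K^q)$, so it has at most $q_i$ digits. By \eqref{reduction},
\[
y_u=\sum_v\sum_i\alpha_i(W_{uv})\gamma_i(x_v)f_i=\sum_vW_{uv}x_v .
\]
The vectors $K^hf_i$, placed in the blocks $u$, span $\mathbb R^m$, because every standard basis vector is an output. So the algorithm is a $(K,M)$-scheme, and its length is
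\begin{equation}\label{exactlength}
N=\frac mn\cdot\frac dn\sum_iq_i=(\tau q+\kappa)md .
\end{equation}
Lemma \ref{full} gives \eqref{length}, and Lemma \ref{entropy} gives the lower bound.

It remains to count gates, with constants depending on $K$ and $M$. For one block of $x$, each of the at most $L+2$ stages of the reduction produces $O(n^2)$ symbols. Each symbol is a sum of at most $tk+1$ digits of the preceding symbols, with $t,k\le n$ the parameters of that stage. Step 3 therefore takes $O(dp^C)$ gates.

The entries of the $f_i$ have $O(\sum_lt_l)=O(p)$ bits, and $q_i\le q+O(p+\log n)$. Each output entry is thus a sum of $O(qn^2)$ products of an $O(p+q)$-bit constant and an $O(\log(2d))$-bit integer. Step 5 takes $O(m(pq\log(2d))^C)$ gates.
\end{proof}

Since $p$ does not appear in \eqref{length}, the same products can serve a whole batch of inputs.

\begin{corollary}\label{batch}
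Fix $K,M\ge2$. Let $m,d\to\infty$, and suppose that $p,q,r$ and $\log d$ are at most $\min(m,d)^c$. A stored matrix $W\in[K^q]^{m\times d}$ can be applied exactly to $r$ vectors in $[2^p]^d$ with a total number of stored symbols, and of small multiplications, at most $1+o(1)$ times the bound \eqref{length}. The work outside the inner products takes $o(md)$ gates. Given the stored symbols, the whole computation takes $O(qmd)$ gates.
\end{corollary}
\begin{proof}
Put $G=p+\lceil\log(dK^q)\rceil$ and combine the inputs into $x=\sum_{h<r}2^{hG}x^{(h)}$. The entries of each $Wx^{(h)}$ lie in $[2^G]$, so they can be read from the binary expansion of $Wx$. Apply Theorem \ref{main} with $rG$ in place of $p$, after padding $m$ and $d$ to multiples of $n$. For small $c$ we have $n=o(\min(m,d))$, and the gate bound of the theorem is $o(md)$. An inner product of length $\Lambda$ over fixed alphabets takes $O(\Lambda)$ gates, by a balanced tree of adders.
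\end{proof}

The case $q=1$ applies, after an affine change of alphabet, to the matrices of $\Sigma\Delta$ coefficients stored in \cite{cn}. Such a matrix can be multiplied by high-precision activations with $1+O(M^{-1}\log M)+o(1)$ small multiplications per coefficient.

\section{Error Estimates}\label{sec:err}
We now turn to real weights and activations. The alphabets $K,M\ge2$ are fixed. Asymptotic statements refer to $m,d\to\infty$ with
\begin{equation}\label{regime}
\log(md)=o\big(\log(1/\varepsilon)\big),\qquad\log(1/\varepsilon)\le\min(m,d)^c .
\end{equation}
We keep one scale factor $\sigma>0$ per layer.

\begin{theorem}\label{layer}
Every $W\in\mathbb R^{m\times d}$ with $\|W\|\le\sigma$ has a quantized layer $Q$ such that
\begin{equation}\label{layererror}
\|Wx-Q(x)\|\le\varepsilon\sigma\|x\|\qquad\text{for all }x\in\mathbb R^d .
\end{equation}
Under \eqref{regime}, the number of stored symbols from $[K]$ and the number of $[K]\times[M]$ multiply--add operations are both at most
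\[
\Big(1+\frac CM+o(1)\Big)\,md\log_K\frac1\varepsilon .
\]
The remaining work consists of $o(md)$ gates and $O(m+d)$ real operations for scaling and rounding. Any method that guarantees \eqref{layererror} stores at least $(1-o(1))md\log_K(1/\varepsilon)$ symbols.
\end{theorem}
\begin{proof}
Let $q=\lceil\log_K(2\sqrt{md}/\varepsilon)\rceil$ and $p=\lceil\log(4\sqrt d/\varepsilon)\rceil$. Set $Q(0)=0$, and for $x\ne0$ put $\nu=\|x\|_\infty$. The entries of $W/\sigma$ and $x/\nu$ lie in $[-1,1]$. Round them to the midrise alphabets with $K^q$ and $2^p$ levels, obtaining
\[
\widehat W=2K^{-q}W'+(K^{-q}-1)\mathbf 1\mathbf 1^T,\qquad\widehat x=2^{1-p}x'+(2^{-p}-1)\mathbf 1,
\]
with $W'\in[K^q]^{m\times d}$ and $x'\in[2^p]^d$. Then
\[
\|W/\sigma-\widehat W\|\le\sqrt{md}\,K^{-q}\le\varepsilon/2,\qquad\|x/\nu-\widehat x\|\le\sqrt d\,2^{-p}\le\varepsilon/4 .
\]
Put $Q(x)=\sigma\nu\widehat W\widehat x$. Since $\|\widehat W\|\le2$ and $\nu\le\|x\|$, we get \eqref{layererror}.

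The vector $\widehat W\widehat x$ is a fixed linear combination of $W'x'$, $W'\mathbf 1$ and $(\mathbf 1^T\widehat x)\mathbf 1$. We compute the first by Corollary \ref{batch}. We store the second in $m(q+\lceil\log d\rceil)=o(qmd)$ symbols, and the third takes $d$ additions. By \eqref{regime}, $q=(1+o(1))\log_K(1/\varepsilon)\to\infty$ and $p=O(q)$. This proves the upper bound, after decreasing $c$ if necessary. The lower bound is Lemma \ref{entropy}.
\end{proof}

\subsection{Feedforward Networks}
We use the architectures of \cite{cn} and, as there, omit the biases. Let $\phi$ be an $L_\phi$-Lipschitz activation with $\phi(0)=0$. Let $f=W_D\circ\phi\circ\cdots\circ\phi\circ W_1$ with $\|W_i\|\le\sigma_i$, and let $f_Q$ be obtained by replacing each $W_i$ with its quantized layer $Q_i$.

\begin{corollary}\label{fnn}
For every input $x$,
\[
\|f(x)-f_Q(x)\|\le\big((1+\varepsilon)^D-1\big)L_\phi^{D-1}\|x\|\prod_{i=1}^D\sigma_i .
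\]
\end{corollary}
\begin{proof}
The exact output of layer $i$ has norm at most $P_i=L_\phi^{i-1}\sigma_1\cdots\sigma_i\|x\|$. Let $E_i$ be its distance from the quantized output. By \eqref{layererror}, $E_1\le\varepsilon P_1$ and
\[
E_i\le L_\phi\sigma_iE_{i-1}+\varepsilon L_\phi\sigma_i(P_{i-1}+E_{i-1}).
\]
Induction gives $P_i+E_i\le(1+\varepsilon)^iP_i$.
\end{proof}

\subsection{Networks with Residual Blocks}
Now let $\phi$ be ReLU, and let $g=z_D\circ\phi\circ\cdots\circ\phi\circ z_1$, where $z_i(x)=W_{i,2}\phi(W_{i,1}x)+x$ and all weight matrices have norm at most $\sigma$. Define $z_{i,Q}$ and $g_Q$ by quantizing these matrices as in Theorem \ref{layer}.

\begin{corollary}
For every input $x$,
\[
\|g(x)-g_Q(x)\|\le\big((1+3\varepsilon)^D-1\big)(1+\sigma^2)^D\|x\|.
\]
\end{corollary}
\begin{proof}
Each $z_i$ is $(1+\sigma^2)$-Lipschitz and fixes $0$. Corollary \ref{fnn} for two layers gives $\|z_i(x)-z_{i,Q}(x)\|\le3\varepsilon(1+\sigma^2)\|x\|$. Repeat the preceding induction with $1+\sigma^2$ in place of $\sigma_i$ and $3\varepsilon$ in place of $\varepsilon$.
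\end{proof}

\section{Numerical Constants}\label{sec:num}
\subsection{8-Bit Activations}
Take $M=256$ and $p\ge64$, so that $L\ge5$ in Lemma \ref{full}. Table \ref{tab} bounds the steps of that reduction. Its first four rows come from the first inequalities in \eqref{tau} and \eqref{kappa}. Its last row comes from \eqref{step} and \eqref{summable}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$l$&$j_l$&$t_l$&$k$&bound on $\tau_l$&bound on $\kappa_l$\\\hline
0&8&2&64&1.033&0.63\\
1&9&3&64&1.049&0.87\\
2&11&5&128&1.040&0.53\\
3&15&9&1024&1.009&0.10\\\hline
\multicolumn{4}{|c|}{all remaining steps}&1.001 (product)&0.03 (sum)\\\hline
\end{tabular}
\caption{The reduction to $8$-bit activation symbols.}\label{tab}
\end{table}

By \eqref{chain}, $\tau<1.14$ and $\kappa<2.5$. Hence \eqref{exactlength} gives
\[
N\le(1.14q+2.5)\,md
\]
for every $K$ and every $p\ge64$. For $K=256$ and $64$-bit entries we have $q=8$, so $N<12md$. An exact Chinese remainder computation needs moduli whose product exceeds $d(2^{64}-1)^2$. For $d\ge2$ this requires at least $17$ moduli of size at most $256$, and so at least $17md$ products.

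\subsection{1-Bit Quantization}
Take $K=2$, and let $\lambda$ be the number of stored bits per weight. Under \eqref{regime}, one-bit weights and $8$-bit activation symbols give
\[
\varepsilon\le2^{-(0.877-o(1))\lambda}.
\]
By Lemma \ref{entropy}, no method has an exponent larger than $1$, even with real activations. Theorem \ref{layer} shows that our exponent tends to $1$ as $M$ grows. For comparison, the error bound of \cite{cn} for harmonic frames decays like $1/\lambda$.

Expanding each $8$-bit activation symbol into bits multiplies the length by $8$. This gives a fully binary scheme with $\lambda$ XNOR operations per weight, linear reconstruction, and
\[
\varepsilon\le2^{-(0.109-o(1))\lambda}.
\]

\section{Conclusions and Future Work}
A sufficiently wide layer can be stored near its entropy bound and evaluated with one small multiplication per stored symbol, essentially independently of the precision of its input. In the asymptotic regime, this answers the question of \cite{cn} about frames and the cost of inference. Three problems remain.
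\begin{enumerate}
\item Can $1+O(1/M)$ be replaced by $1+o(1)$ for a fixed $M$? For fully binary schemes, we only know that the best exponent lies between $0.109$ and $1$.
\item How small can the blocks be? Most of their size comes from Theorem \ref{matching}, and smaller systems of induced matchings would improve Lemma \ref{key} directly.
\item Our frame vectors have very different norms, and the scheme relies on exact cancellation. Can the same bounds be reached together with the robustness of $\Sigma\Delta$ quantization for unit-norm tight frames?
\end{enumerate}

\end{document}
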